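# Paying for Replicability with Unlabeled Data: A Tight Tradeoff in Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable learner returns the same hypothesis on independent datasets when its random seed is reused. Hira, Kau and Sorrell gave the first replicable active learners and conjectured that their label bounds are nearly tight. We show that, in the agnostic setting, the answer depends on how much unlabeled data is available. Consider $2^d$ hypotheses, a domain of $N$ points with deterministic labels, optimal error at most $\nu$, and a pool of $u$ unlabeled examples. For bounded disagreement coefficient and high accuracy, the optimal number of labels for proper $\rho$-replicable learning with excess error $\varepsilon$ is
$$\frac{\nu^2}{\varepsilon^2}\left(d+\frac{d^2}{\rho^2}\min\left\{1,\frac{N}{\nu u}\right\}\right),$$
up to constant factors. The lower bound holds even with adaptive membership queries. Replicability thus multiplies the label cost by $d/\rho^2$ on small pools, and this overhead falls in inverse proportion to the pool size until it disappears.

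## 1 Introduction

Active learning saves labels by letting the learner choose which examples to have annotated. Replicability (Impagliazzo et al., 2022) works against this saving. It asks two runs with independent data and a common seed to return identical hypotheses, and it usually takes much more data than accuracy alone.

Hira, Kau and Sorrell (2024) combined the two requirements. At constant confidence and high accuracy, their boosted agnostic algorithm ReplicA² uses
$$\tilde O\!\left(\Theta^2\,\frac{\nu^2\log^2|C|}{\varepsilon^2\rho^2}\right) \tag{1}$$
labels for a finite class $C$ with disagreement coefficient $\Theta$. They expect this to be nearly optimal. Their model has two features that the bound does not exploit: labels come from a ground-truth function, and unlabeled data is abundant.

These features can matter. Take a population of recurring items, such as search queries, each with a fixed label and an unknown frequency. Two teams with small pools see different items, so each must buy enough labels to average out the difference. Two teams with large pools see the same items and can use their seed to annotate the same ones. They still disagree about the frequencies, so some cost remains. We determine that cost.

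### 1.1 Our Results

Our main result is a lower bound on the number of labels for every pool size (Theorem 1). It holds on instances with $\Theta\le48$ and loses no logarithmic factors. We also give an algorithm for every finite class that matches it when $\Theta$ is bounded (Theorem 2). For $|C|\le 2^d$, in the parameter range of Corollary 3, there are three regimes.

| Pool size | Optimal number of labels, up to constants |
|---|---|
| $u\le N/\nu$ | $\nu^2d^2/(\varepsilon^2\rho^2)$ |
| $N/\nu\le u\le Nd/(\nu\rho^2)$ | $(N/u)\cdot\nu d^2/(\varepsilon^2\rho^2)$ |
| $u\ge Nd/(\nu\rho^2)$ | $\nu^2d/\varepsilon^2$ |

In the first regime, (1) is tight up to logarithms for bounded $\Theta$. In the second, the product of the label count and the pool size is fixed, so doubling the pool halves the labels. In the third, the rate is that of non-replicable active learning. The tradeoff is caused by replicability, since a non-replicable learner attains the last rate without a large pool.

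### 1.2 Related Work

Without replicability, lower bounds of order $\nu^2/\varepsilon^2$ and $d\nu^2/\varepsilon^2$ are due to Kääriäinen (2006) and Beygelzimer et al. (2009). Dasgupta et al. (2007) gave an upper bound linear in $\Theta$, and Hanneke (2025) removed $\Theta$ from the leading term. Ben-David and Urner (2014) studied agnostic learning with deterministic labels. Dasgupta (2005) and Sharma (2026) describe a different benefit of large pools, namely that they contain rare informative points.

The closest lower bounds concern random labels or passive samples. Bun et al. (2023) proved a nearly quadratic bound in $d$ for replicable agnostic learning. Hopkins et al. (2024) proved such bounds for coin problems using isoperimetry. Hopkins, Impagliazzo and Ye (2025) showed that a passive learner needs $\tilde\Omega(d^2/(\varepsilon\rho)^2)$ labeled examples however much unlabeled data it has. Larsen et al. (2026) and Zhang (2026) treat realizable passive learning. These results do not cover two runs that can choose the same point and receive the same label, and Theorem 2 shows that the usual agnostic overhead can then be avoided.

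Our lower bound uses the fingerprinting method (Bun et al., 2014; Dwork et al., 2015), which Bun et al. (2023) applied to replicability. The new step is to move probability mass while holding every label fixed, in such a way that unqueried points cancel. We analyze this using three runs of the learner. Banihashem et al. (2026) also use a third run, for a different purpose.

Our algorithm begins with standard disagreement-based elimination (Balcan et al., 2009). As in Hira et al., the intermediate version spaces need not replicate. It ends with correlated sampling from exponential weights, as in Hopkins, Liu, Ye and Yoshida (2025). In between, it coordinates queries through one shared random number per item. That idea comes from survey sampling (Brewer et al., 1972; see also Cohen et al., 2016), and we add a smoothing of the importance weights.

### 1.3 Organization

Section 2 fixes the model. Section 3 presents the lower bound and Section 4 the matching algorithm. Section 5 lists what remains open. The appendix contains a table of symbols and the full proofs.

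## 2 Background

### 2.1 Active Learning Theory

Let $X$ be a domain of $N$ points, and let $C$ be a class of at most $2^d$ functions $X\to\{\pm1\}$, where $d\ge1$ is an integer. An *instance* consists of an unknown distribution $D$ on $X$ and an unknown function $c:X\to\{\pm1\}$, not necessarily in $C$. Write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$, and let $h^*$ minimize it over $C$.

A learner receives a seed $b$ and a pool of $u$ independent draws from $D$. It adaptively queries at most $m$ values of $c$ and outputs a hypothesis. It is *proper* if the output is always in $C$. Our algorithm queries only points of its pool, while our lower bound allows queries anywhere in $X$.

For $V\subseteq C$, let $DIS(V)$ be the set of points where two members of $V$ differ, and let $\Delta(V)=D(DIS(V))$. An instance is *$(\nu,\Theta)$-admissible* if $\mathrm{err}(h^*)\le\nu$ and its disagreement coefficient (Hanneke, 2007) is at most $\Theta$, meaning that
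$$\Delta\big(\{h\in C:\Pr_D[h\ne h^*]\le r\}\big)\le\Theta r\qquad\text{for all }r>0.$$
The bounds $\nu\in(0,1]$ and $\Theta\ge1$ are known to the learner.

### 2.2 Replicability in Learning

A learner is *valid* if it has two properties on every admissible instance.

- **Accuracy.** Its output has error at most $\mathrm{err}(h^*)+\varepsilon$ with probability at least $1-\delta$.
- **Replicability.** Two runs with independent pools and the same random seed return the same hypothesis with probability at least $1-\rho$.

We use *correlated sampling* (Kleinberg and Tardos, 2002; Holenstein, 2007). On any finite set there is a randomized procedure $\mathrm{CS}$ such that $\mathrm{CS}(P)$ has law $P$ and, when the randomness is shared,
$$\Pr[\mathrm{CS}(P)\ne \mathrm{CS}(P')]\le2\,\mathrm{TV}(P,P').$$
We also use two Chernoff bounds for a sum $Y$ of independent $[0,1]$-valued variables and any $\tau>0$:
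$$\Pr[Y\ge2\mathbb EY+\tau]\le e^{-\tau},\qquad \Pr[Y\le\tfrac12\mathbb EY-\tau]\le e^{-\tau}. \tag{2}$$
All implied constants are universal, and $\log$ has base two.

## 3 A Lower Bound for Replicable Active Agnostic Learning

### 3.1 Construction

Choose an anchor $x_0\in X$ and disjoint blocks $X_1,\dots,X_d\subseteq X\setminus\{x_0\}$, each of size $B=\lfloor(N-1)/d\rfloor$. Write $j(x)$ for the block containing $x$. In this section and Appendix B, sums over $x$ range over block points.

Take a maximal subset of $\{\pm1\}^d$ with pairwise Hamming distances greater than $d/16$. By maximality, every sign vector is within distance $d/16$ of one of these codewords. For each codeword, $C$ contains the hypothesis that equals its $j$th coordinate on $X_j$ and equals $+1$ off the blocks.

An instance is specified by $z_x\in[-1,1]$ and $y_x\in\{\pm1\}$ for each block point. Set $c(x)=y_x$ on the blocks and $c=+1$ elsewhere, and let
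$$D(x)=\frac{2+z_x}{Z},\qquad D(x_0)=\frac{3dB}{\nu Z},\qquad Z=\frac{3dB}{\nu}+\sum_x(2+z_x).$$
The blocks have total mass at most $3dB/Z\le\nu$. Distinct hypotheses disagree on mass greater than $dB/(16Z)$. Hence every such instance is $(\nu,48)$-admissible.

We draw the instance at random. Put $\alpha=1000\varepsilon/\nu$. Independently draw each $\theta_j$ uniformly from $[-\alpha,\alpha]$ and each $z_x$ uniformly from $[-1,1]$. Then draw the labels independently with
$$\mathbb E[y_x\mid\theta,z]=\theta_{j(x)}z_x .$$
The labels are drawn once, and all runs see the same function $c$. The parameter $\theta_j$ is a correlation between label and frequency, so neither the labels nor the frequencies reveal it on their own.

### 3.2 Theoretical Analysis

**Theorem 1.** *There is a universal constant $c_0>0$ such that the following holds. Suppose that $\rho,\delta,\varepsilon/\nu\le c_0$ and $\ln(1/\rho)\le d\nu^2/\varepsilon^2\le N$. Every proper learner for the class above that is valid on $(\nu,48)$-admissible instances has*
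$$m=\Omega\!\left(\frac{\nu^2}{\varepsilon^2}\left(d+\frac{d^2}{\rho^2}\min\left\{1,\frac N{\nu u}\right\}\right)\right).$$
*The same conclusion holds for improper learners with $m\le\varepsilon N/\nu$.*

Throughout the proof we take $c_0\le10^{-5}$, so that $\alpha\le1/100$ and $dB\ge N/2$.

We first make the counts of different points independent. Put
$$\kappa=8\max\{1,\nu u/N\},$$
and draw a pool of size $\mathrm{Poi}(\kappa Z)$. Run the learner on the first $u$ points, and return a fixed member of $C$ if there are fewer. Since $\kappa Z\ge12\max\{N,u\}$, the pool is too short with probability at most $e^{-\kappa Z/8}\le\rho/2$. The modified learner therefore fails with probability at most $\delta+\rho/2$ and is $2\rho$-replicable. Given $z$, the counts $n_x\sim\mathrm{Poi}(\kappa(2+z_x))$ are independent.

Let $H$ be the modified learner's output. We measure its correlation with $\theta$ by
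$$g_j(z,h)=\frac1B\sum_{x\in X_j}z_x(2+z_x)h(x),\qquad \Phi=\mathbb E\langle\theta,g(z,H)\rangle .$$
Three lemmas, each under the hypotheses of Theorem 1, bound $\Phi$. The first says that accuracy makes it large.

**Lemma 1.** $\Phi\ge\alpha d/12$.

The second uses only the label budget.

**Lemma 2.** $\Phi\le3\alpha^2\sqrt{dm}$.

The third uses replicability and is the main step.

**Lemma 3.** *With $t=\lceil\ln(1/\rho)\rceil$,*
$$\Phi\le6\alpha\rho d+2\alpha^2d+O\!\left(\alpha^2\rho\big(\sqrt{\kappa(m+t)}+t\big)\right).$$

The usual way to prove such a bound is to perturb the labels. That fails here, because replicability promises no stability under a change of $c$. We instead realize a change in $\theta$ by moving each $z_x$ with a velocity that depends on $y_x$ and averages to zero over $y_x$. Points whose labels remain unseen then contribute nothing, even though the learner sees their counts. Each queried point contributes variance $O(\kappa)$, even when it was selected for having an unusual count. Finally, we apply the argument to the majority of three runs. One run affects the majority only when the other two disagree, and this supplies the factor $\rho$.

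The lemmas and Theorem 1 are proved in Appendix B.

### 3.3 Comparison to ReplicA²

For $u\le N/\nu$ and bounded $\Theta$, Theorem 1 matches (1) up to the logarithms hidden there. This includes infinite domains. If each block is infinite, we can apply the proof to arbitrarily large finite subsets of the blocks. The result is one class for which every valid learner with a bounded pool, proper or not, needs $\Omega(\nu^2d^2/(\varepsilon\rho)^2)$ labels.

For larger pools on a finite domain, the theorem leaves room for an improvement by a factor of $\nu u/N$, up to a maximum of $d/\rho^2$. We next attain it.

## 4 A Matching Replicable Active Learner

### 4.1 Algorithm

Let $A$ be a sufficiently large universal constant. Set
$$\ell=d+\ln\frac1\delta,\qquad \lambda=\frac{8\ell}{\varepsilon},\qquad a=\frac{A\nu\ell}{\varepsilon^2},\qquad k=\frac{A\nu\ell^2}{\varepsilon^2\rho^2},\qquad s=\frac u4,\qquad p=\frac ks .$$
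We assume $u\ge4k$, so that $a\le k\le s$ and $p\le1$.

A point seen $n>0$ times is selected when its shared uniform number $U$ is below
$$q(n)=p+an/s.$$
The term $an/s$ provides accuracy. The floor $p$ makes the selected points cover about $k$ pool examples or more, which provides replicability. A selected point receives weight $\omega(n,U)=\frac ns\,\phi(q(n),U)$, where
$$\phi(q,U)=\begin{cases}\frac2q\left(1-\frac Uq\right)_+&q\le1,\\[2pt] 1+\frac{1-2U}{q}&q\ge1.\end{cases}$$
Ordinary inverse-probability weights jump at the selection threshold. These weights vanish there, so a point that only one run narrowly selects has little effect. The weighted error is
$$\hat L(h)=\sum_{x:\,h(x)\ne c(x)}\omega(n_x,U_x).$$

For the initial elimination, set $\beta=\rho\delta/100$, $L=d+\ln(1/\beta)$ and $R=\max\{0,\lceil\log\frac1{40\nu}\rceil\}$. Also set
$$\gamma_r=40\nu\,2^{R-r},\qquad L_r=L+2\ln\big(3(R-r+1)\big),\qquad k_r=\lceil8L_r/\gamma_r\rceil .$$

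**Algorithm 1 (CoordA²).**

1. Set $V\leftarrow C$.
2. For $r=1,\dots,R$, take $k_r$ fresh pool points and query those in $DIS(V)$. Remove each $h$ whose empirical error on the $k_r$ points exceeds the minimum over $V$ by more than $\gamma_r$.
3. From the seed, independently draw $M\sim\mathrm{Poi}(s)$ and $U_x\sim\mathrm{Unif}[0,1]$ for each $x\in X$.
4. Let $n_x$ be the number of copies of $x$ among the next $M$ pool points.
5. Query every $x\in DIS(V)$ with $\omega(n_x,U_x)>0$.
6. Using fresh randomness from the seed, return $\mathrm{CS}(P)$, where $P(h)\propto e^{-\lambda\hat L(h)}$ on $V$ and $P=0$ on $C\setminus V$.

If the pool runs out, or a query would exceed the budget (3) below, the algorithm aborts and returns a fixed member of $C$. Steps 2 and 6 depend only on differences between errors of members of $V$, so they need no labels outside $DIS(V)$.

### 4.2 Theoretical Analysis

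**Theorem 2.** *Let $|C|\le2^d$, $\varepsilon\le\nu$, $\rho,\delta\le1/2$, $\ln(1/\rho)\le\ell\nu/\varepsilon$ and $u\ge4k$. Then CoordA² is a valid proper learner with*
$$m=O\!\left(\Theta\Lambda+\frac{\nu^2}{\varepsilon^2}\left(\Theta\ell+\frac{\ell^2}{\rho^2}\min\left\{\Theta,\frac N{\nu u}\right\}\right)\right), \tag{3}$$
*where $\Lambda=\log\frac2\nu\cdot\left(\ell+\ln\frac1\rho+\log\log\frac4\nu\right)$.*

The theorem follows from Lemmas 5 and 6. Both rely on the following properties of the weights. Put $K(q,U)=1/\max\{\min(q,1),U\}$.

**Lemma 4.** *For all real $n,\mu\ge0$:*

*(i) $\mathbb E_U\,\omega(n,U)=n/s$, $\ |\omega(n,U)-n/s|\le2/a$, and $\mathrm{Var}_U\,\omega(n,U)\le2n/(as)$.*

*(ii) $|\omega(n,U)-\omega(\mu,U)|\le8K(q(\mu),U)\,|n-\mu|/s$.*

**Lemma 5.** *Under the hypotheses of Theorem 2, on every admissible instance, CoordA² outputs a hypothesis of error at most $\mathrm{err}(h^*)+\varepsilon$ with probability at least $1-\delta$.*

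**Lemma 6.** *Under the hypotheses of Theorem 2, CoordA² is $\rho$-replicable on every admissible instance.*

The proofs are in Appendix C.

### 4.3 Comparison to the Lower Bound

**Corollary 3.** *Fix $\delta=c_0$ and $\Theta=48$. Suppose that*
$$\varepsilon\le\frac{c_0\nu}{\log(2/\nu)},\qquad e^{-d\nu/\varepsilon}\le\rho\le c_0,\qquad N\ge\frac{d\nu^2}{\varepsilon^2},\qquad u\ge4k .$$
*Let $m^*$ be the smallest label budget of a valid proper learner, maximized over classes of at most $2^d$ hypotheses on $N$ points. Then*
$$m^*\asymp\frac{\nu^2}{\varepsilon^2}\left(d+\frac{d^2}{\rho^2}\min\left\{1,\frac N{\nu u}\right\}\right).$$

*Proof.* Both theorems apply. The assumptions give $\ell=O(d)$ and $\Lambda=O(d\nu^2/\varepsilon^2)$, so their bounds agree. ∎

The condition $u\ge4k$ is necessary up to a constant factor once $\rho$ is below a universal constant. To see this, apply Theorem 1 on a subdomain of $N'=\lceil d\nu^2/\varepsilon^2\rceil$ points, where no learner needs more than $N'$ queries. This gives $\min\{1,N'/(\nu u)\}=O(\rho^2/d)$, and hence $u=\Omega(\nu d^2/(\varepsilon\rho)^2)$.

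## 5 Conclusions and Future Work

In agnostic active learning with deterministic labels, the overhead of replicability can be paid in labels or in unlabeled examples. We determined the exchange rate up to constant factors. For bounded $\Theta$, the agnostic bound of Hira et al. is nearly tight up to pool size $N/\nu$. Beyond that point it can be improved by a factor that grows to $d/\rho^2$.

The term of (3) that depends on $u$ has no factor of $\Theta$, but we do not claim that the other terms depend optimally on $\Theta$. We have also not determined the tradeoff for $\nu\ll\varepsilon$, or for improper learners that query more than $\varepsilon N/\nu$ points. Such learners can reduce their error by memorizing labels. Finally, Theorem 2 needs deterministic labels, and it would be useful to know how the saving degrades when repeated annotations of an item sometimes differ.

## Appendix A: Symbols

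| Symbol | Meaning |
|---|---|
| $N,\ u,\ m$ | Domain size, pool size, label budget |
| $d,\ \nu,\ \Theta$ | Bounds on $\log\lvert C\rvert$, the optimal error and the disagreement coefficient |
| $\varepsilon,\ \delta,\ \rho$ | Excess error, failure probability, replicability parameter |
| $n_x$ | Number of copies of $x$ in a Poisson-sized sample |
| $\theta,\ z,\ y$ | Hidden correlations, frequencies and labels of the hard instance |
| $\alpha,\ B,\ \kappa$ | Range of $\theta_j$, block size, scale of the counts |
| $\Phi$ | Correlation of the output with $\theta$ |
| $U_x,\ q,\ \omega$ | Shared number of a point, selection threshold, weight |
| $a,\ k$ | Effective sample sizes for accuracy and for replicability |

## Appendix B: Proofs for the Lower Bound

We use repeatedly that $|g_j|\le3$, and hence $|\langle\theta,g\rangle|\le3\alpha d$. Put $\tau_j=(\alpha^2-\theta_j^2)/2\in[0,\alpha^2/2]$. For smooth $F$, integration by parts gives
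$$\mathbb E[\theta_jF(\theta)]=\mathbb E[\tau_j\,\partial_{\theta_j}F(\theta)]. \tag{4}$$

### B.1 Proof of Lemma 1

Define
$$\Gamma(h)=\frac1B\sum_x(2+z_x)y_xh(x),\qquad \mathrm{Rem}(h)=\frac1B\sum_x(2+z_x)(y_x-\theta_{j(x)}z_x)h(x).$$
Then $\Gamma(h)=\langle\theta,g(z,h)\rangle+\mathrm{Rem}(h)$.

Let $h_\theta\in C$ come from a codeword nearest to the sign vector of $\theta$. Since $\mathbb E[z_x(2+z_x)]=1/3$,
$$\mathbb E\langle\theta,g(z,h_\theta)\rangle\ge\frac13\left(\frac{\alpha d}2-\frac{2\alpha d}{16}\right)=\frac{\alpha d}8 .$$

The hypothesis $h_\theta$ is correct at the anchor. Hence every $h$ satisfies
$$\mathrm{err}(h)-\mathrm{err}(h_\theta)\ge\frac B{2Z}\big(\Gamma(h_\theta)-\Gamma(h)\big).$$
As $Z\le6dB/\nu$, an accurate output has $\Gamma(H)\ge\Gamma(h_\theta)-0.012\,\alpha d$.

Given $\theta$ and $z$, the variables $(2+z_x)(y_x-\theta_{j(x)}z_x)$ are independent and centered, with variance at most $9$. Members of $C$ are constant on blocks, and $B\ge\nu^2/(2\varepsilon^2)$. Therefore
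$$\mathbb E\max_{h\in C}|\mathrm{Rem}(h)|\le3d/\sqrt B\le0.005\,\alpha d .$$

For an improper learner, condition also on the seed, the pool and the answers to its queries. This fixes $H$ and leaves the law of the unqueried labels unchanged. Each queried point contributes at most $6/B$. So if $m\le\varepsilon N/\nu$, then
$$\mathbb E|\mathrm{Rem}(H)|\le6m/B+3\sqrt{d/B}\le0.017\,\alpha d .$$

When the learner fails, $\langle\theta,g(z,H)\rangle$ is at most $6\alpha d$ below $\langle\theta,g(z,h_\theta)\rangle$. For both kinds of learner, therefore,
$$\Phi\ge\alpha d\left(\tfrac18-0.012-0.005-0.017-6(\delta+\rho/2)\right)\ge\frac{\alpha d}{12}.\qquad∎$$

### B.2 Proof of Lemma 2

The seed, the pool and $z$ are jointly independent of $\theta$. Given them, a transcript whose set of queried block points is $Q$ has probability $\prod_{x\in Q}(1+\theta_{j(x)}y_xz_x)/2$. Its logarithmic derivative in $\theta_j$ is
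$$Y_j=\sum_{x\in Q\cap X_j}\frac{y_xz_x}{1+\theta_jy_xz_x}.$$
Taken in query order, the summands are martingale differences bounded by $2$. Thus $\mathbb EY_j^2\le4\,\mathbb E|Q\cap X_j|$. By (4) and Cauchy–Schwarz,
$$\Phi=\sum_j\mathbb E[\tau_j\,g_j(z,H)\,Y_j]\le3\alpha^2\sum_j\sqrt{\mathbb E|Q\cap X_j|}\le3\alpha^2\sqrt{dm}.\qquad∎$$

### B.3 Proof of Lemma 3

**Part 1: Passing to a majority.** Let $f_h=\Pr[H=h\mid z,y,b]$. As a function of $z$, the probability of a given pool is proportional to $\prod_x(2+z_x)^{n_x}e^{-\kappa z_x}$. Hence $f_h$ is smooth in $z$, and
$$\partial_{z_x}f_h=\mathbb E[\mathbf 1\{H=h\}S_x\mid z,y,b],\qquad S_x=\frac{n_x}{2+z_x}-\kappa. \tag{5}$$
Given $z$, the $S_x$ are independent and centered, with variance at most $\kappa$.

Put $\psi(f)=3f^2-2f^3$. Then $\psi(f_h)$ is the probability that at least two of three runs output $h$, so $\sum_h\psi(f_h)\le1$. Moreover,
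$$\psi'(f)=6f(1-f),\qquad|\psi(f)-f|\le f(1-f).$$
Replicability gives $\mathbb E\sum_hf_h(1-f_h)\le2\rho$. Consequently,
$$\Phi\le6\alpha\rho d+\sum_j\mathbb E[\theta_jF_j],\qquad\text{where } F_j(z,y,b)=\sum_h\psi(f_h)\,g_j(z,h). \tag{6}$$

**Part 2: Moving the masses.** Given $\theta$, the pair $(z_x,y_x)$ has density $(1+\theta_{j(x)}y_xz_x)/4$. Define
$$w_x=\frac{1-z_x^2}2,\qquad v_x=\frac{y_xw_x}{1+\theta_{j(x)}y_xz_x}.$$
Summing over the two values of $y_x$ shows that
$$\mathbb E[v_x\mid\theta,z]=0,\qquad\text{and also}\qquad|v_x|\le2w_x\le1. \tag{7}$$
The derivative of the density in $\theta_{j(x)}$ is $y_xz_x/4=-\partial_{z_x}(y_xw_x)/4$, and $w_x$ vanishes at $z_x=\pm1$. Integrating by parts in each $z_x$ gives
$$\partial_{\theta_j}\mathbb E[F_j\mid\theta]=\sum_{x\in X_j}\mathbb E[v_x\,\partial_{z_x}F_j\mid\theta].$$

Combine this with (4), and expand $\partial_{z_x}F_j$ by the product rule. Since $|\partial_{z_x}g_j|\le4/B$, the terms that differentiate $g_j$ sum to at most $dB\cdot\frac{\alpha^2}2\cdot\frac4B=2\alpha^2d$.

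For the terms that differentiate $\psi(f_h)$, run the learner three times with the same $(z,y,b)$ and independent pools. Let $H_i$ be the outputs and $Q_i$ the sets of queried block points. From now on, $n_x$ and $S_x$ refer to the third pool. Set
$$\mathcal E=\{H_1\ne H_2\},\qquad \xi_x=\tau_{j(x)}\,g_{j(x)}(z,H_1),$$
so that $\Pr[\mathcal E]\le2\rho$ and $|\xi_x|\le3\alpha^2/2$. By (5) and the formula for $\psi'$,
$$\sum_j\mathbb E[\theta_jF_j]\le2\alpha^2d+6\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathbf 1\{H_3=H_1\}\sum_x\xi_xv_xS_x\Big]. \tag{8}$$

**Part 3: Only queried points contribute.** Let $\mathcal F$ consist of $\theta,z,b$ and the three pools. The pools are unlabeled, so given $\mathcal F$ the labels are independent and have the same law as given $(\theta,z)$. Split the sum in (8) into three groups.

*Points queried by no run.* Condition on $\mathcal F$ and on all answers in the three runs. This fixes both indicators and all $\xi_x$ and $S_x$. The remaining labels keep their law, so by (7) this group contributes zero.

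*Points in $Q_1\cup Q_2$.* Condition on $\theta,z,y,b$ and the first two pools. This fixes $\mathcal E$, $Q_1\cup Q_2$ and all $\xi_xv_x$. The $S_x$ remain independent and centered, with variance at most $\kappa$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|\sum_{x\in Q_1\cup Q_2}\xi_xv_xS_x\Big|\Big]\le3\alpha^2\rho\sqrt{2m\kappa}. \tag{9}$$

*Points queried only by the third run.* Call their sum $\Sigma$. Condition on $\mathcal F$ and the answers in the first two runs, which fixes $\mathcal E$ and all $\xi_xS_x$. By (7), the terms of $\Sigma$ are martingale differences in query order. Put
$$T_x=w_xS_x,\qquad W=\sum_{x\in Q_3}T_x^2 .$$
Orthogonality of the differences and (7) give $\mathbb E[\mathbf 1_{\mathcal E}\Sigma^2]\le9\alpha^4\,\mathbb E[\mathbf 1_{\mathcal E}W]$. By Cauchy–Schwarz and Hölder's inequality,
$$\mathbb E[\mathbf 1_{\mathcal E}|\Sigma|]\le3\alpha^2(2\rho)^{1-\frac1{2t}}(\mathbb EW^t)^{\frac1{2t}}\le6\sqrt e\,\alpha^2\rho\,(\mathbb EW^t)^{\frac1{2t}}. \tag{10}$$

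**Part 4: Selecting unusual counts does not help.** We claim that
$$(\mathbb EW^t)^{1/(2t)}\le4(\sqrt m+t)+\sqrt{\kappa(m+2t)}. \tag{11}$$
We prove this conditionally on arbitrary values of $\theta,y,b$ and the third pool. Then $Q_3$ is fixed and $W$ is bounded. The $z_x$ are independent, with densities on $[-1,1]$ proportional to
$$(2+z_x)^{n_x}e^{-\kappa z_x}(1+\theta_{j(x)}y_xz_x).$$
For smooth $\varphi(z)$, integration by parts gives
$$\mathbb E[T_x\varphi]=-\mathbb E[w_x\partial_{z_x}\varphi+\chi_x\varphi],\qquad \chi_x=-z_x+\frac{w_x\theta_{j(x)}y_x}{1+\theta_{j(x)}y_xz_x}, \tag{12}$$
and $|\chi_x|\le2$. Since $\partial_{z_x}S_x=-(S_x+\kappa)/(2+z_x)$, we also have
$$|w_x\partial_{z_x}T_x|=\left|\Big(z_x+\frac{w_x}{2+z_x}\Big)T_x+\frac{\kappa w_x^2}{2+z_x}\right|\le2|T_x|+\kappa .$$

Apply (12) with $\varphi=T_xW^{t-1}$ for each $x\in Q_3$. This gives
$$\mathbb E[T_x^2W^{t-1}]\le\mathbb E\Big[(2|T_x|+\kappa)\big(W^{t-1}+2tT_x^2W^{t-2}\big)+2|T_x|W^{t-1}\Big].$$
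Sum over $x\in Q_3$, using $\sum|T_x|\le\sqrt{mW}$ and $\sum|T_x|^3\le W^{3/2}$, to obtain
$$\mathbb EW^t\le4(\sqrt m+t)\,\mathbb EW^{t-1/2}+\kappa(m+2t)\,\mathbb EW^{t-1}.$$
By Jensen's inequality, $r=(\mathbb EW^t)^{1/(2t)}$ satisfies $r^2\le4(\sqrt m+t)r+\kappa(m+2t)$. This proves (11).

Since $\kappa\ge1$, the lemma follows from (6) and (8)–(11). ∎

### B.4 Proof of Theorem 1

Lemmas 1 and 2 give $m\ge d/(36\alpha)^2=\Omega(d\nu^2/\varepsilon^2)$. In particular, the assumption on $\rho$ implies $t=O(m)$.

Since $\rho t\le1\le d$, Lemmas 1 and 3 give
$$\frac{\alpha d}{12}\le O\big((\rho+\alpha)\,\alpha d\big)+O\big(\alpha^2\rho\sqrt{\kappa m}\big).$$
The implied constants do not depend on $c_0$. For small enough $c_0$, the first term on the right is at most $\alpha d/24$. Hence $\kappa m=\Omega(d^2/(\alpha\rho)^2)$. Substituting the values of $\kappa$ and $\alpha$, and combining with the first bound, proves the theorem. ∎

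## Appendix C: Proofs for the Matching Learner

The hypotheses of Theorem 2 give $L\le7\ell\nu/\varepsilon$. Therefore
$$L\le\lambda\nu,\qquad L/a\le7\nu/A,\qquad|C|e^{-L}\le\beta. \tag{13}$$
Let $G=\{h\in C:\mathrm{err}(h)\le10\nu\}$. We analyze a run with an unlimited pool and no query cap, and count an abort of the actual run as a failure.

### C.1 Proof of Lemma 4

From the definition, $\mathbb E_U\phi=1$, $|\phi-1|\le2/q$ and $\mathrm{Var}_U\phi\le2/q$. Since $n/(s\,q(n))\le1/a$, these give (i).

For (ii), note that $\phi$ is continuous and piecewise differentiable in $q$, and vanishes when $q<U$. Checking its two formulas gives
$$0\le\phi\le2K(q,U),\qquad|q\,\partial_q\phi|\le2K(q,U).$$
As $an/s\le q(n)$, it follows that $|\partial_n\omega|\le4K(q(n),U)/s$.

If $n\ge\mu/2$, every $n'$ between $n$ and $\mu$ has $q(n')\ge q(\mu)/2$. Thus $K(q(n'),U)\le2K(q(\mu),U)$, and integrating the derivative gives (ii).

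If $n<\mu/2$, we use that $\omega$ is nondecreasing in $n$. This holds because $n/q(n)$ and $q(n)\phi(q(n),U)$ are both nonnegative and nondecreasing. The difference in (ii) is then at most
$$\omega(\mu,U)\le2K(q(\mu),U)\,\mu/s\le4K(q(\mu),U)\,|n-\mu|/s.\qquad∎$$

### C.2 Proof of Lemma 5

**Elimination.** Let $V_r$ be the version space after round $r$. By (2), except with probability $3|C|e^{-L_r}$, round $r$ makes at most $2k_r\Delta(V_{r-1})+L_r$ queries, and all its empirical errors satisfy
$$\tfrac12\mathrm{err}(h)-\gamma_r/8\le\widehat{\mathrm{err}}(h)\le2\,\mathrm{err}(h)+\gamma_r/8 .$$
These failure probabilities sum to at most $\beta$. If none of the failures occurs, then
$$G\subseteq V_r\subseteq\{h:\mathrm{err}(h)\le3\gamma_r\}\qquad\text{for all }r.$$
This holds for $r=0$ because $\gamma_0\ge1$. In round $r$, each $h\in G$ has $\widehat{\mathrm{err}}(h)\le20\nu+\gamma_r/8\le\gamma_r$, so it survives. Comparison with $h^*$ shows that every survivor has $\widehat{\mathrm{err}}(h)\le2\nu+9\gamma_r/8$, and hence $\mathrm{err}(h)\le3\gamma_r$.

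Admissibility now gives $\Delta(V_r)\le4\Theta\gamma_r$. Elimination therefore uses $O(\Theta\sum_rL_r)=O(\Theta\Lambda)$ labels and ends with $\Delta(V)\le160\Theta\nu$. It consumes $\sum_rk_r=O(L/\nu)$ pool points, which is at most $u/2$ by (13) when $A$ is large.

**The budgets.** We have $M\le2s=u/2$ except with probability $e^{-s/3}\le\beta$.

The counts $n_x\sim\mathrm{Poi}(sD(x))$, the numbers $U_x$ and the set $V$ are mutually independent. Step 5 queries a point $x\in DIS(V)$ with probability at most
$$\mathbb E[\mathbf 1\{n_x>0\}\,q(n_x)]\le p\min\{1,sD(x)\}+aD(x).$$
By (2), except with probability $\beta$, it makes at most
$$2\min\{pN,k\Delta(V)\}+2a\Delta(V)+L$$
queries. This is within (3). So except with probability $3\beta$, the run does not abort and $G\subseteq V$.

**The weighted errors.** Let $|t|\le a/5$. Lemma 4(i) and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ give
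$$\mathbb E_Ue^{t\omega(n,U)}\le\exp\big((t+2t^2/a)\,n/s\big).$$
Averaging over the Poisson counts, and using $s\ge a$, yields
$$\mathbb Ee^{t\hat L(h)}\le\exp\big(\mathrm{err}(h)(t+5t^2/a)\big).$$
Taking $t=\pm\eta a/5$ shows that for $0<\eta\le1$ and $\tau>0$,
$$\Pr\left[|\hat L(h)-\mathrm{err}(h)|>\eta\,\mathrm{err}(h)+\frac{5\tau}{\eta a}\right]\le2e^{-\tau}. \tag{14}$$

First take $\eta=1/2$ and $\tau=L$. Except with probability $2\beta$, every $h\in C$ has $|\hat L(h)-\mathrm{err}(h)|\le(\mathrm{err}(h)+\nu)/2$. Then $\hat L(h^*)\le2\nu$, while $\hat L(h)\ge4\nu$ outside $G$. By (13), the following event has probability at least $1-5\beta$:
$$\text{the run does not abort},\qquad G\subseteq V,\qquad P(V\setminus G)\le\beta. \tag{15}$$

Next take $\eta=\varepsilon/(80\nu)$ and $\tau=4\ell$ in (14). Except with probability $2|C|e^{-4\ell}\le\delta/32$, every $h\in G$ has $|\hat L(h)-\mathrm{err}(h)|\le\varepsilon/4$. The members of $G$ with excess error above $\varepsilon$ then have total $P$-mass at most $|C|e^{-\lambda\varepsilon/2}\le\delta/64$.

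The total failure probability is at most $6\beta+\delta/32+\delta/64<\delta$. ∎

### C.3 Proof of Lemma 6

We compare each run with a reference hypothesis that depends only on the instance and the seed. Write $U=(U_x)_{x\in X}$, and define
$$\bar L(h)=\mathbb E[\hat L(h)\mid U],\qquad\zeta(h)=\hat L(h)-\bar L(h).$$
Let $\bar P\propto e^{-\lambda\bar L}$ and $P_G\propto e^{-\lambda\hat L}$ be distributions supported on $G$. The reference hypothesis is $\mathrm{CS}(\bar P)$.

**Part 1: Fluctuations for a fixed seed.** Put $\mu_x=sD(x)$ and $J_x=8K(q(\mu_x),U_x)/s$. Then $J_x\le8/(ps)=8/k$.

Condition on $U$, and let $n_x'$ be an independent copy of $n_x$. By symmetrization, Lemma 4(ii) and the convexity of $\cosh$, whenever $2|t|J_x\le1$ we have
$$\begin{aligned}\mathbb E\,e^{t(\omega(n_x,U_x)-\mathbb E\omega(n_x,U_x))}&\le\mathbb E\cosh\big(tJ_x(|n_x-\mu_x|+|n_x'-\mu_x|)\big)\\&\le\mathbb E\cosh\big(2tJ_x(n_x-\mu_x)\big)\le e^{4t^2\mu_xJ_x^2}.\end{aligned}$$
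Since $32\lambda\le k$, we may take $t=-2\lambda$ and multiply over the points where $h$ errs. Jensen's inequality gives $\mathbb E[e^{-\lambda\zeta(h)}\mid U]\ge1$, so
$$\mathbb E\big[(e^{-\lambda\zeta(h)}-1)^2\mid U\big]\le e^{16\lambda^2\sigma^2(h)}-1,\qquad \sigma^2(h)=\sum_{x:\,h(x)\ne c(x)}\mu_xJ_x^2. \tag{16}$$

**Part 2: Most seeds give small variance.** Write $q_x=q(\mu_x)=p+aD(x)$ and $I_x=pD(x)K(q_x,U_x)^2$. Then $\mu_xJ_x^2=64I_x/k$.

If $q_x\ge1$, then $I_x=pD(x)\le D(x)$ is deterministic. Otherwise,
$$I_x\le\frac{pD(x)}{q_x^2}\le\frac1a,\qquad\mathbb EI_x\le\frac{2pD(x)}{q_x}\le2D(x).$$
Apply (2) to the variables $aI_x$ of the second kind, and take a union bound over $G$. Except with probability $\beta$ over $U$, every $h\in G$ has
$$\sigma^2(h)\le\frac{64}k\left(4\,\mathrm{err}(h)+\frac La\right)\le\frac{64\cdot41\,\nu}k.$$
Call such $U$ good. For good $U$ we have $\lambda^2\sigma^2(h)=O(\rho^2/A)$, so the right side of (16) is at most $(\rho/20)^2$ when $A$ is large.

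**Part 3: Coupling the outputs.** The distribution $P_G$ is obtained from $\bar P$ by multiplying by $e^{-\lambda\zeta}$ and normalizing. The triangle inequality therefore gives
$$\mathrm{TV}(P_G,\bar P)\le\sum_{h\in G}\bar P(h)\,|e^{-\lambda\zeta(h)}-1|.$$
Since $\bar P$ is determined by $U$, it follows that $\mathbb E[\mathrm{TV}(P_G,\bar P)\mid U]\le\rho/20$ for good $U$. On the event (15), we also have $\mathrm{TV}(P,P_G)\le\beta$.

The randomness of $\mathrm{CS}$ is independent of all these quantities. Hence one run differs from the reference hypothesis with probability at most
$$5\beta+\beta+2(\beta+\rho/20)\le\rho/2 .$$
Two runs with the same seed have the same reference hypothesis, so they differ with probability at most $\rho$. ∎

### C.4 Proof of Theorem 2

CoordA² is proper, and its query cap enforces (3). Lemma 5 gives accuracy and Lemma 6 gives replicability. ∎
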